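# Nonresonant Trigonometric Delays as a Source of Excitation for Single-Output Polynomial Affine-in-the-States Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive observer of Bobtsov et al. (2021b), for affine-in-the-states systems with unknown time-varying parameters and delayed output, requires an interval exciting trajectory. We ask whether the delay itself can supply this excitation. We consider single-output plants whose coefficients are polynomials in the delayed output and exponential sums in time, and which are observable for at least one signal substituted for that output. For triangular plants with a constant diagonalizable exosystem, it suffices that the delay be positive and oscillate sinusoidally, with any nonzero amplitude and any frequency outside an explicit finite set. For general plants of total order $N\ge3$, it suffices that the delay oscillate as a sum of $N-2$ nonresonant sinusoids. In both cases *every* trajectory whose output is bounded and not eventually constant is exciting within an explicit time, independent of the initial conditions and the unknown parameters. The conclusion is false for constant delays, and even for some analytic periodic ones. The proof uses Ax's theorem and differential Galois theory.

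## 1. Introduction and Problem Formulation

A measurement delay is usually an obstacle to state estimation. One way to overcome it combines the generalized parameter estimation-based observer (Ortega et al., 2021) with dynamic regressor extension and mixing (Aranovskiy et al., 2017). This was done for known parameters by Bobtsov et al. (2021a), and for unknown ones by Bobtsov et al. (2021b) and Bezzubov et al. (2022). These designs assume excitation. In the undelayed case Wang et al. (2023) reduce the assumption to observability along the trajectory. Ortega et al. (2026) replace it with a rank condition, which they verify for linear time-invariant plants and in examples. When the coefficients depend on the output, each of these is a condition on the very trajectory to be estimated.

In the model of Bobtsov et al. (2021b) the *delayed* output enters the coefficients, and two of the three simulated delays are sinusoidal. Does such a delay make the excitation assumption unnecessary? A modulated delay turns a sinusoid into a signal with infinitely many sidebands, which suggests that it might. However, the delayed signal drives the plant, and the plant can predistort its output so that the sidebands cancel. Section 4 shows that this happens for some analytic periodic delays. We give conditions under which it cannot happen for trigonometric polynomials.

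The systems under study are
$$
\begin{aligned}
\dot x&=\mathcal A(y,t)x+\mathcal D(y,t)\eta+\mathcal B(y,t),\qquad \eta=H(t)\xi,\qquad \dot\xi=\Gamma(t)\xi,\\
y(t)&=z(\varphi(t)),\qquad z:=Cx,\qquad \varphi(t):=t-d(t),
\end{aligned}\tag{1}
$$
with $x\in\mathbb R^n$, $\xi\in\mathbb R^k$, scalar $y$, constant $C$ and known delay $d$. With $X:=\mathrm{col}(x,\xi)$ and $N:=n+k\ge 2$, we write (1) as
$$
\dot X=\mathbf A(y,t)X+\mathbf b(y,t),\qquad z=\mathbf CX .
$$
A *trajectory* is a solution on $[0,\infty)$ with $y$ continuous. The relation $y=z\circ\varphi$ is imposed only for $t\ge d_M$, where $d_M$ bounds the delay, so the initial history is arbitrary.

An *exponential sum* is a finite sum $\sum c_\lambda e^{\lambda t}$ with $c_\lambda,\lambda\in\mathbb C$. Its *exponents* are the $\lambda$ with $c_\lambda\neq0$. A *differential polynomial* $R[y]$ is a polynomial in $y,\dot y,\dots$ whose coefficients are exponential sums. Its *weight* is the largest total number of differentiations in one of its monomials.

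**Assumption 1.** The entries of $H,\Gamma$ are real exponential sums. The entries of $\mathcal A,\mathcal D,\mathcal B$ are polynomials in $y$ with such coefficients.

Known inputs of this form, including polynomial output feedback, are absorbed in the coefficients.

**Assumption 2.** The delay is a nonconstant real trigonometric polynomial, not necessarily periodic, and $0<d_m\le d(t)\le d_M$ on $\mathbb R$.

Regarding $y$ as a free signal, set $c_0:=\mathbf C$ and $c_{i+1}:=\dot c_i+c_i\mathbf A$. The observability determinant
$$
P[y]:=\det\mathrm{col}(c_0,\dots,c_{N-1})
$$
is a differential polynomial. Since $c_i$ has weight at most $i-1$ for $i\geq1$, $P$ has order at most $N-2$ and weight at most $N^2/2$.

**Assumption 3.** $P$ is not the zero polynomial.

This says that $(\mathbf C,\mathbf A(y(t),t))$ is observable on some interval for *at least one* continuous signal $y$, so it is necessary. Indeed, if $P\ne0$, choose $y$ with $P[y]\neq0$ at some point. If $P=0$, the Wronskian of the free outputs vanishes, so the observability Gramian is singular for every analytic $y$. By uniform approximation it is singular for every continuous $y$.

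Up to notation, the dynamic extension of Bobtsov et al. (2021b) is
$$
\begin{aligned}
\dot\zeta&=\mathbf A\zeta+\mathbf b, &\dot\Phi&=\mathbf A\Phi,\\
\dot Y&=-\alpha Y+\alpha\Psi^\top[y-\mathbf C\zeta(\varphi(t))],\qquad &\dot\Omega&=-\alpha\Omega+\alpha\Psi^\top\Psi,
\end{aligned}\tag{2}
$$
where $\Psi(t):=\mathbf C\Phi(\varphi(t))$ and $\alpha>0$. We take $\zeta(0)=0$ and $\Phi(0)=I$, and start $Y,\Omega$ from zero at $t=d_M$. With $\theta:=X(0)$ and $\Delta:=\det\Omega$,
$$
X=\zeta+\Phi\theta,\qquad \mathrm{adj}\{\Omega\}Y=\Delta\theta .\tag{3}
$$
The problem is to guarantee, from the model alone, that $\Delta(t)>0$ after a time that does not depend on the trajectory.

## 2. Main Result

**Definition 1.** A trajectory is *exciting* on $[a,b]$ if no nonzero solution of $\dot e=\mathbf A(y(t),t)e$ has $\mathbf Ce=0$ on $[a,b]$. It is *degenerate* if, for some nonconstant real polynomial $Q$, the signal $Q(z(t))$ is a polynomial in $t$ for all large $t$.

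If $z$ is bounded, degeneracy means that $z$ is eventually constant.

We call the plant *triangular* if $C=[1\ 0\ \cdots\ 0]$, $\mathcal A_{i,i+1}=1$, and $\mathcal A_{ij}=0$ for $j>i+1$. For such a plant, with $\Gamma$ constant and diagonalizable over $\mathbb C$, define rows of differential polynomials by
$$
\varepsilon_1:=0,\qquad \varepsilon_{i+1}:=\dot\varepsilon_i-\sum_{j\le i}\mathcal A_{ij}\varepsilon_j-\mathcal D_iHe^{\Gamma t},\qquad \mathcal N:=\varepsilon_{n+1},\tag{4}
$$
where $\mathcal D_i$ is the $i$th row of $\mathcal D$. Let $\Lambda$ be the set of exponents of $\mathcal N$, and let $r\le n-1$ be its weight. We use either of two conditions.

**(I)** The plant is triangular, $\Gamma$ is constant and diagonalizable, and
$$
\lambda'-\lambda\neq \mathrm i\sum_{h=1}^r(\nu-\mu_h)\tag{5}
$$
for all distinct $\lambda,\lambda'\in\Lambda$ and all $\mu_1,\dots,\mu_r\in\Sigma$. Here $\Sigma$ consists of $0$ and the frequencies of $d$ with both signs, and $\nu:=\max\Sigma$.

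**(II)** The delay is $d=d_0+\sum_{l=1}^{\ell}a_l\sin(\nu_lt+\beta_l)$, with all $a_l\ne0$ and $\ell\ge N-2$. For integers $m_l$ with $0<\sum|m_l|\le N^2$, the number $\mathrm i\sum m_l\nu_l$ is never a difference of two exponents of $P$, equal or distinct. In this case we put $r:=0$.

For $d=d_0+a\sin(\nu t+\beta)$, condition (5) says that no two elements of $\Lambda$ differ by $\mathrm i\nu,2\mathrm i\nu,\dots,2r\mathrm i\nu$. This excludes finitely many values of $\nu$, and none if $r=0$.

Let $\mathcal G$ be the additive group generated by the exponents of $\mathcal A,\mathcal D,\mathcal B,H,\Gamma$ and $d$, and let $\varrho$ be its rank. Let $J$ be the largest degree in $y$ of an entry of $\mathcal A$ or $\mathcal D$.

**Proposition 1.** Consider (1) under Assumptions 1–3 and either (I) or (II). Set
$$
T:=(N+\varrho+Jr+2)\,d_M,\qquad t_c:=T+(N+1)\,d_M .
$$
Then every nondegenerate trajectory is exciting on $[a,a+T]$ for every $a\ge Nd_M$. Along such a trajectory, for all $t\ge t_c$,
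$$
\Delta(t)>0,\qquad X(t)=\zeta(t)+\Phi(t)\,\frac{\mathrm{adj}\{\Omega(t)\}Y(t)}{\Delta(t)} .\tag{6}
$$
If $r\le1$, in particular under (II), it suffices that $z$ not be eventually constant.

The proof rests on a separation of variables. By the chain rule, each term of $(z\circ\varphi)^{(h)}$ is a derivative of $z$, evaluated at $\varphi$, times a product of at most $h$ derivatives of $\varphi$. The latter are exponential sums. Hence every differential polynomial $R$ has a finite expansion
$$
R[z\circ\varphi](t)=\sum_\mu e^{\mu t}\,R_\mu[z](\varphi(t)),\tag{7}
$$
where the $\mu$ are distinct and each $R_\mu$ has constant coefficients. We call the set of equations $R_\mu[z]=0$ the *separated system* of $R$.

**Lemma 1.** Let Assumptions 1–3 hold and put $M:=N+\varrho-1$. Suppose that a trajectory is not exciting on $[a,b]$, where $a\ge Nd_M$ and $b>a+Md_M$. Let $R$ have order at most $N$ and satisfy $R[y]=0$ on $[a,b]$. Assume that every real-analytic solution of the separated system of $R$ is an algebraic function. Then, for a dense set of $t_0\in[a+Md_M,b]$, the signal $z$ is analytic near $\varphi(t_0)$ and solves the separated system there.

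### 2.1 Proof of Proposition 1

By induction on $l$, the signals $y$ and $X$ are of class $C^l$ on $[ld_M,\infty)$. This justifies the differentiations below.

Suppose that $e\neq0$ solves $\dot e=\mathbf Ae$ with $\mathbf Ce=0$ on $[a,a+T]$. We first find $R$ with $R[y]=0$ on this interval, such that every real-analytic solution of its separated system satisfies
$$
(Q\circ z)^{(\kappa)}=0 .\tag{8}
$$
Here either $Q(z)=z$ and $\kappa=1$, or $Q$ is a fixed real polynomial with $1\le\deg Q\le J$ and $2\le\kappa\le r$.

*Step 1: condition (I).* Write the last $k$ components of $e$ as $e^{\Gamma t}v$. Since $e_1=0$, the first $n$ rows of $\dot e=\mathbf Ae$ give $e_i=\varepsilon_i[y]v$ for $i\le n$, and $R[y]=0$ for $R:=\mathcal Nv$. In particular $v\neq0$.

If $R$ were the zero polynomial, the same formulas would give a nonzero solution with $\mathbf Ce=0$ for every smooth $y$, contrary to Assumption 3. A nonzero exponential sum cannot vanish on an interval, so $R$ involves $y$ or its derivatives.

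Let $i$ be the least index for which $\varepsilon_iv$ does so, and put $\kappa:=n+1-i$. By (4), $\varepsilon_iv=\sum_\lambda e^{\lambda t}Q_\lambda(y)$, where $\deg Q_\lambda\le J$ and some $Q_\lambda$ is nonconstant. In the later steps of (4), only the differentiation raises the weight. Therefore
$$
R=\sum_\lambda e^{\lambda t}\frac{d^\kappa}{dt^\kappa}Q_\lambda(y)+\text{terms of weight}<\kappa .
$$
Fix $\lambda$ with $Q_\lambda$ nonconstant. Then $\lambda\in\Lambda$ and $\kappa\le r$.

We compute the coefficient of $e^{(\lambda+\mathrm i\kappa\nu)t}$ in (7). Each contribution comes from some $\lambda'\in\Lambda$ and from frequencies $\mu_1,\dots,\mu_l\in\Sigma$ of $l\le\kappa$ derivatives of $\varphi$, with
$$
\lambda'-\lambda=\mathrm i(\kappa\nu-\mu_1-\dots-\mu_l).
$$
Append $\kappa-l$ frequencies equal to $0$ and $r-\kappa$ equal to $\nu$. Then (5) forces $\lambda'=\lambda$, and hence $l=\kappa$ and $\mu_1=\dots=\mu_\kappa=\nu$. The only contributing term is thus $e^{\lambda t}\dot\varphi^\kappa(Q_\lambda\circ z)^{(\kappa)}(\varphi)$.

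It follows that the separated system implies $(Q_\lambda\circ z)^{(\kappa)}=0$. If $\kappa\le1$, this makes $z$ constant, which is the first form of (8). Otherwise let $Q$ be the real or the imaginary part of $Q_\lambda$, chosen to be nonconstant.

*Step 2: condition (II).* Since $c_ie=(\mathbf Ce)^{(i)}=0$, we have $P[y]=0$. Take $R:=P=\sum_\lambda e^{\lambda t}P_\lambda$, where the $P_\lambda$ have constant coefficients.

Each $\varphi^{(h)}$, $h\ge1$, is a Laurent polynomial $\phi_h$ in the variables $w_l=e^{\mathrm i(\nu_lt+\beta_l)}$. So $P_\lambda[z\circ\varphi]$ is a Laurent polynomial in $w$ whose monomials $w^m$ satisfy $\sum|m_l|\le N^2/2$. By (II), the resulting exponents $\lambda+\mathrm i\sum m_l\nu_l$ are pairwise distinct. The separated system therefore says that each of these Laurent polynomials vanishes identically in $w$.

As all $w_l\to\infty$, we have $\partial\phi_h/\partial w_l\to-a_l(\mathrm i\nu_l)^h/(2\mathrm i)$. The $\nu_l$ are distinct and nonzero, so for $1\le h\le N-2$ this Vandermonde-type matrix has rank $N-2$. Thus $\phi_1,\dots,\phi_{N-2}$ are algebraically independent, and $P_\lambda[z\circ\varphi]$ still vanishes when $\dot\varphi,\dots,\varphi^{(N-2)}$ are replaced by arbitrary numbers.

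At a point where $\dot z\neq0$, the triangular relations $y^{(h)}=\dot z\,\varphi^{(h)}+\cdots$ then give $\dot y,\dots,y^{(N-2)}$ arbitrary values. A nonconstant $z$ takes infinitely many values at such points, which would force every $P_\lambda$ to be zero. Hence $z$ is constant, and (8) holds.

*Step 3: degeneracy.* Solutions of (8) are algebraic, so Lemma 1 applies. By continuity, the actual output satisfies (8) on
$$
\varphi([a+Md_M,a+T])\supset I:=[a+Md_M,\;a+T-d_M].
$$
This interval has length $(Jr+2)d_M$. On it, $Q(z)=p(t)$ for a polynomial $p$ of degree less than $\kappa$.

If $p$ is constant, so is $z$ on $I$. Otherwise $z$ is analytic inside $I$ except where $p(t)$ is a critical value of $Q$, which happens at no more than $Jr$ points. In both cases $z$ is analytic on some $(t_1,t_2)\subset I$ with $t_2-t_1>d_M$.

Then $y$, and with it $X$, is analytic on $(t_1+d_M,t_2+d_m)$. So $z$ is analytic on $(t_1,t_2+d_m)$ and, by repetition, on $(t_1,\infty)$. The identity $Q(z)=p$ persists there, so the trajectory is degenerate. If $r\le1$, then $z$ is eventually constant.

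*Step 4: the observer.* Let the trajectory be exciting on $[Nd_M,Nd_M+T]$, and suppose $\Omega(t)e_0=0$ for some $t\ge t_c$. Then $\mathbf C\Phi e_0=0$ on $\varphi([d_M,t_c])$, which contains that interval. Hence $e_0=0$. So $\Omega(t)>0$, and (6) follows from (3). ∎

### 2.2 Proof of Lemma 1

The idea is that cancellation in (7) requires the plant to invert $\varphi$, and linear differential equations cannot do this.

Let $\mathcal M$ be the field of germs of meromorphic functions at a point. Let $\delta=f\,d/dt$ with $0\neq f\in\mathcal M$; its constants are $\mathbb C$. A *$\delta$-field* is a subfield $F$ of $\mathcal M$ that contains $\mathbb C$, is closed under $\delta$ and has finite transcendence degree over $\mathbb C$. The elements of $\mathcal M$ algebraic over $F$ form a $\delta$-field $\overline F$.

If $Z$ is an invertible matrix over $\mathcal M$ and $(\delta Z)Z^{-1}$ has entries in $F$, then $F(Z)$ is a *Picard–Vessiot extension* of $F$. A *linear tower* over $F$ is a field obtained from $\overline F$ by finitely many steps $L\mapsto\overline{L(Z)}$ of this kind. We use two classical facts.

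**Fact A** (Ax, 1971; in this form, Rosenlicht, 1976, Theorem 1 and Proposition 4). Let $F\subset K$ be differential fields of characteristic zero with the same constants. Let $u_i\in K\setminus\{0\}$ and $v_i\in K$ satisfy $\delta u_i=u_i\,\delta v_i$ for $i=1,\dots,h$. If $F(u,v)$ has transcendence degree less than $h$ over $F$, then $\prod u_i^{m_i}$ is algebraic over $F$ for some nonzero $m\in\mathbb Z^h$.

**Fact B** (van der Put and Singer, 2003, Chapter 1). The differential automorphisms of a Picard–Vessiot extension of $F$ that fix $F$ form a complex linear algebraic group. Its fixed field is $F$, and the stabilizer of each element of the extension is Zariski closed. Consequently an element transcendental over $F$ has an infinite, and therefore uncountable, orbit.

Write $d(t)=a_0+\sum_{\lambda\in S}a_\lambda e^{\lambda t}$, where $S\neq\emptyset$ is the set of nonzero exponents of $d$. Below, $s$ denotes a nonconstant holomorphic germ.

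**Lemma 2.** The iterates $\varphi^0=\mathrm{id},\varphi,\varphi^2=\varphi\circ\varphi,\dots$ are algebraically independent over $\mathbb C$.

*Proof.* Suppose that $\sum_lq_l(\varphi(t),\dots,\varphi^j(t))\,t^l\equiv0$ with polynomials $q_l$. The function $\varphi$ is entire and transcendental. By Picard's theorem, every $c\in\mathbb C$, with at most one exception, has infinitely many preimages. These are roots of the polynomial $\sum_lq_l(c,\dots,\varphi^{j-1}(c))\,t^l$. Hence $q_l(\mathrm{id},\dots,\varphi^{j-1})\equiv0$ for all $l$, and induction on $j$ gives $q_l=0$. ∎

**Lemma 3.** Let $E$ be a $\delta$-field with $\varphi(s)\in E$.

1. If $\delta s\in\overline E$, then $s$ and all $e^{\lambda s}$, $\lambda\in S$, lie in $\overline E$.
2. If $s\notin\overline E$, then the germs $e^{\mu s}$, $\mu\in\mathbb C$, are linearly independent over $E$.

*Proof.* (1) The field $\overline E$ is closed under $(\delta s)^{-1}\delta$, so it contains $\varphi^{(l)}(s)=-\sum a_\lambda\lambda^le^{\lambda s}$ for all $l\ge2$. Solving a Vandermonde system gives $e^{\lambda s}\in\overline E$. Then $s=\varphi(s)+d(s)\in\overline E$.

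(2) Given finitely many exponents, take a $\mathbb Z$-basis $\lambda_1,\dots,\lambda_h$ of the group that they generate together with $S$. Put $u_i=e^{\lambda_is}$ and $v_i=\lambda_is$. It suffices to show that the $u_i$ are algebraically independent over $E$.

Since $s=\varphi(s)+d(s)$, we have $E(u,v)=E(u)$. If the $u_i$ were dependent, Fact A would give $e^{\mu s}\in\overline E$ for some $\mu\neq0$. Its logarithmic derivative $\mu\,\delta s$ would lie in $\overline E$, and part (1) would give $s\in\overline E$. ∎

**Lemma 4.** Let $F$ be a $\delta$-field with $\varphi(s)\in\overline F$. If $s$ lies in a linear tower over $F$, then $s\in\overline F$.

*Proof.* Descending the tower one step at a time, we may assume that $F=\overline F$ and $s\in\overline E$, where $E$ is a Picard–Vessiot extension of $F$. By Lemma 3(1), $u_\lambda:=e^{\lambda s}\in\overline E$ for $\lambda\in S$.

Embed $\overline E$ in an algebraic closure $\hat E$ of $E$. The derivation extends uniquely to $\hat E$, with constants $\mathbb C$. Every differential automorphism of $E$ over $F$ extends to $\hat E$, and by uniqueness each extension commutes with $\delta$. Let $G$ be the group of these extensions.

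Suppose $s\notin F$. Then some coefficient of the minimal polynomial of $s$ over $E$ is transcendental over $F$. By Fact B, the orbit $Gs$ is uncountable.

Fix $\lambda\in S$. For $g\in G$ we have $\delta(gu_\lambda)=gu_\lambda\,\delta(\lambda\,gs)$. Let $h$ exceed the transcendence degree of $\hat E$ over $\mathbb C$. By Fact A over $\mathbb C$, any $h$ elements of $Gs$ have a nontrivial integer combination that is constant. So the image of $Gs$ in $\hat E/\mathbb C$ lies in a finite-dimensional $\mathbb Q$-vector space, which is countable.

Two distinct elements of $Gs$ therefore differ by a constant. Hence $gs=s+c$ for some $g\in G$ and $c\in\mathbb C\setminus\{0\}$. For every $\lambda\in S$ it follows that $\delta(gu_\lambda/u_\lambda)=0$, so $gu_\lambda=c_\lambda u_\lambda$ with $c_\lambda\in\mathbb C$. Since $g$ fixes $\varphi(s)=s-d(s)$,
$$
c=\sum_{\lambda\in S}a_\lambda(c_\lambda-1)e^{\lambda s}.
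$$
This contradicts the linear independence of $1$ and the $e^{\lambda s}$ over $\mathbb C$. ∎

We can now prove Lemma 1.

*Step 1: analyticity.* Lack of excitation gives $P[y]=0$ on $[a,b]$. On any subinterval, choose a nonzero real differential polynomial annihilating $y$ that has least order $l$ and, subject to this, least degree in $y^{(l)}$. By minimality, its partial derivative with respect to $y^{(l)}$ is nonzero at some point of the subinterval. Near that point, the implicit function theorem expresses $y^{(l)}$ analytically in terms of $t,y,\dots,y^{(l-1)}$. Thus $y$ and $X$ are analytic on a dense open set $U\subset(a,b)$.

For $0\le j\le M$, the nonconstant analytic map $\varphi^j$ sends $[a+Md_M,b]$ into $[a,b]$. So, for a dense set of $t_0$, all the points $\varphi^j(t_0)$ lie in $U$. Fix such a $t_0$ and work with germs at $t_0$.

*Step 2: the fields.* Let $s_j$ be the germ of $\varphi^j$, and put $\delta_j:=\dot s_j^{-1}d/dt$. Let $Z$ be a fundamental matrix of the homogeneous linear system satisfied by $\mathrm{col}(X,1)$. Define the $\delta_j$-fields
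$$
K_j:=\mathbb C(s_j,e^{\lambda s_j}:\lambda\in\mathcal G),\qquad F_j:=K_j\big(y(s_j),\dot y(s_j),\dots\big),\qquad E_j:=\overline{F_j(Z(s_j))}.
$$
The equation $P[y]=0$ makes some $y^{(l)}(s_j)$, $l\le N-2$, algebraic over $K_j$ and the lower derivatives. All higher derivatives are then algebraic over the same field. Hence
$$
\operatorname{trdeg}_{\mathbb C}F_j\le(\varrho+1)+(N-2)=M.\tag{9}
$$
The field $E_j$ contains every $z^{(l)}(s_j)$. For $j\ge1$, the delay relation reads
$$
y(s_{j-1})=z(s_j).\tag{10}
$$
Call an index $j\in\{1,\dots,M\}$ *free* if $s_{j-1}\notin E_j$.

*Step 3: some index is free.* Suppose that none is. We show by descending induction on $j$ that $s_j\in\overline{F_M}$, and that $E_j$ is contained in a linear tower $L_j$ over $F_M$ for the derivation $\delta_M$. This is clear for $j=M$.

Assume it for some $j\ge1$. Then $s_{j-1}\in E_j\subset L_j$ and $\varphi(s_{j-1})=s_j\in\overline{F_M}$, so Lemma 4 gives $s_{j-1}\in\overline{F_M}$. Since $\delta_M=(\delta_Ms_{j-1})\,\delta_{j-1}$, the field $L_j$ is closed under $\delta_{j-1}$. By (10) it contains every $y^{(l)}(s_{j-1})$.

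Now adjoin $e^{\lambda s_{j-1}}$ for $\lambda$ in a basis of $\mathcal G$, and then $Z(s_{j-1})$. Both are Picard–Vessiot steps for $\delta_M$, and they give a tower $L_{j-1}\supset E_{j-1}$.

The induction yields $s_0,\dots,s_M\in\overline{F_M}$. These $M+1$ germs are algebraically independent by Lemma 2, contradicting (9).

*Step 4: the index $1$ is free.* Let $j$ be the least free index. By (7),
$$
\sum_\mu e^{\mu s_{j-1}}R_\mu[z](s_j)=0,\qquad R_\mu[z](s_j)\in E_j .
$$
By Lemma 3(2) all the coefficients vanish. Thus $z$ solves the separated system near $\varphi^j(t_0)$, and it remains to show that $j=1$.

By hypothesis, $z(s_j)$ is algebraic over $\mathbb C(s_j)\subset K_{j-1}$. By (10), $F_{j-1}\subset\overline{K_{j-1}}$, so $E_{j-1}$ is a linear tower over $\mathbb C(s_{j-1})$ for $\delta_{j-1}$. If $j\ge2$, minimality gives $s_{j-2}\in E_{j-1}$. Lemma 4 then makes $s_{j-2}$ algebraic over $\mathbb C(s_{j-1})$, contradicting Lemma 2. Hence $j=1$. ∎

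### 2.3 Uniform excitation

Write $\Phi(\tau,t):=\Phi(\tau)\Phi(t)^{-1}$.

**Proposition 2.** Under the hypotheses of Proposition 1, assume also that $\mathcal G\subset\mathrm i\mathbb R$. Consider a bounded trajectory for which there are $L,c>0$ such that $\max z-\min z\ge c$ on every interval of length $L$. Then there is $\epsilon>0$ such that, for all $t\ge0$,
$$
W(t):=\int_{t+d_M}^{t+t_c}\Phi(\varphi(\tau),t)^\top\mathbf C^\top\mathbf C\,\Phi(\varphi(\tau),t)\,d\tau\ \ge\ \epsilon I .
$$

*Proof.* The matrix $W(t)$ is continuous in $t$. It is positive definite by Proposition 1 with $a=t+Nd_M$. If the claim fails, then $\lambda_{\min}W(t_l)\to0$ along some sequence $t_l\to\infty$.

Along a subsequence, $e^{\lambda t_l}\to\chi(\lambda)$ for all $\lambda\in\mathcal G$, with $|\chi(\lambda)|=1$. Since $X$ and $\dot X$ are bounded, we may also assume that $X(t_l+\cdot)$ converges locally uniformly. The limit is a trajectory of the system obtained by substituting $\chi(\lambda)e^{\lambda t}$ for $e^{\lambda t}$ in the plant and the delay.

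This substitution commutes with products and differentiation. It therefore multiplies the coefficients of $P$, and in case (I) those of $\mathcal Ne^{-\Gamma t}$, by nonzero numbers. So the limit system satisfies the same hypotheses, with the same $t_c$. Its output is bounded and not eventually constant. By Proposition 1 its Gramian, which equals $\lim W(t_l)$, is positive definite. This is a contradiction. ∎

## 3. Discussion

Bobtsov et al. (2021b) remark that the delay bound influences the convergence time. Under the present hypotheses, Proposition 1 gives an explicit bound, linear in $d_M$. Their gradient estimator requires $\int\Delta^2$ to exceed a threshold inversely proportional to the adaptation gain. This happens by time $t_c$ if the gain is large enough, but how large depends on the trajectory. Formula (6) needs no such condition.

The result concerns exact measurements and gives no numerical lower bound on $\Delta$. The stability assumptions of Bobtsov et al. (2021b) play no role in excitation, and we make no claim about boundedness of the signals in (2).

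The relation to other work is as follows.

- In linear closed-loop identification, feedback that varies in time or has high enough order can replace an external input (Gustavsson et al., 1977; Gevers et al., 2009). Known time-varying gains play this role in Woo (2026). Here the plant is nonlinear and noise-free, and the conclusion covers every nondegenerate trajectory for every parameter value.

- The description of nonexciting data by a differential equation such as $P[y]=0$ follows Ljung and Glad (1994). Sussmann's (1979) universal inputs and the nonsmooth inputs of Orlov et al. (2002) provide excitation from outside the loop. The difficulty here is that the plant generates $y$ itself. Even the analyticity of solutions is delicate for variable delays (Mallet-Paret and Nussbaum, 2014), and we do not assume it.

- That a function rarely satisfies both an algebraic differential equation and a functional equation is a classical principle; see Bergweiler (1995) for iteration and Adamczewski et al. (2021) for linear difference equations. For sinusoidal $d$, inverting $\varphi$ means solving Kepler's equation. Lemmas 3 and 4 adapt the methods of Rosenlicht (1969, 1974), and no novelty is claimed for Lemmas 2–4 individually. To our knowledge, Lemma 1 and its consequences for excitation are new.

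## 4. Examples

**E1: the benchmark of Bobtsov et al. (2021b).** With their input $u=-1$, the plant is
$$
\dot x_1=-y^2x_1+x_2-2\eta_1\sin t,\qquad \dot x_2=-x_1\sin^2t-y^3\eta_2-y^3 .
$$
Here $\eta_i=\xi_i+\xi_3$, the pair $(\xi_1,\xi_2)$ is a harmonic oscillator of frequency $3$, and $\xi_3$ is constant. Writing $\tilde\eta:=He^{\Gamma t}v$, formula (4) gives
$$
\mathcal Nv=\tfrac{d}{dt}(2\tilde\eta_1\sin t)+y^3\tilde\eta_2 .
$$
For $y=e^t$ this vanishes only when $v=0$, so Assumption 3 holds. Also $r=0$, so (5) is void.

If $z$ were eventually equal to a constant $c$, then
$$
\tfrac{d}{dt}(2\eta_1\sin t)=-c\sin^2t-c^3(\eta_2+1).
$$
The left side contains $2\xi_3\cos t$, while the right side has no component of frequency $1$. So, when $\xi_3\ne0$, Proposition 1 applies to every trajectory. For the delays $1+0.25\sin t$ and $0.1+\cos^23t$ used in that paper, $N=5$ and $\varrho=1$, which gives $t_c=14\,d_M$.

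The remaining examples show why the restrictions are present. In each of them, the test signal $y=e^{t^2}$ verifies Assumption 3.

**E2: constant and analytic periodic delays can fail.** Consider
$$
\dot x=-x+\eta_1+\eta_2y,\qquad z=x,
$$
where $\eta_2$ is constant and $\eta_1$ is a combination of sinusoids of frequencies $1$ and $2$. This plant is triangular with $r=0$.

Let $z_\epsilon$ be $\sin t+\epsilon\sin2t$ divided by its maximum. It is odd, and for small $\epsilon\ge0$ it has exactly two critical points per period, both nondegenerate, with values $\pm1$. Hence $z_\epsilon=\sin h_\epsilon$ for an increasing analytic diffeomorphism $h_\epsilon$ with $h_\epsilon(t+2\pi)=h_\epsilon(t)+2\pi$, and $h_\epsilon\to\mathrm{id}$ uniformly as $\epsilon\to0$.

Given $d_0>0$, put $\varphi(t):=h_\epsilon^{-1}(t-d_0)$. Then $y=z_\epsilon\circ\varphi=\sin(t-d_0)$. For *every* $\eta_2$, the choice $\eta_1=\dot z_\epsilon+z_\epsilon-\eta_2y$ is admissible and produces this same output. So no observer can find $\eta$.

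For $\epsilon=0$ the delay is constant. For small $\epsilon>0$ it is positive, nonconstant, periodic and analytic. Yet if it is replaced by any sufficiently long partial sum of its Fourier series, Proposition 1 makes every trajectory exciting unless its output is eventually constant.

**E3: resonance.** Let $d=d_0+a\sin\nu t$ with $0<a<d_0$, and consider
$$
\dot x_1=-x_1+x_2+\eta_1y,\qquad \dot x_2=\eta_2y,\qquad z=x_1,
$$
with $\eta_1$ constant and $\eta_2\in\mathrm{span}\{1,\cos\nu t,\sin\nu t\}$. Then $\mathcal Nv=-\tilde\eta_1\dot y-\tilde\eta_2y$, and (5) fails. The trajectory $\eta=0$, $z=e^{-t}$ is nondegenerate. It satisfies $\dot y+\dot\varphi y=0$, so it is not exciting.

**E4: degenerate outputs.** Keep this delay and take a chain of five integrators with $z=x_1$. Add $\eta_1y$ to the first equation and $\eta_2y$ to the third, with $\eta$ constant. Then $\mathcal Nv=-\tilde\eta_1y^{(4)}-\tilde\eta_2\ddot y$, and (5) holds for every $\nu>0$. The ramp $\eta=0$, $z=t$ gives $y^{(4)}+\nu^2\ddot y=0$ and is not exciting. So for unbounded outputs it is not enough, in general, to exclude constants.

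## 5. Conclusions and Future Research

For single-output systems (1) satisfying Assumptions 1–3 and either (I) or (II), the delay makes every nondegenerate trajectory exciting within a fixed time. The excitation hypothesis is thereby replaced by finitely many conditions on the model and, for bounded outputs, by the requirement that the output not be eventually constant.

We do not know whether one sinusoid suffices for nontriangular plants, and neither $T$ nor the number $N-2$ is claimed to be optimal. Two other open problems are the multi-output case, where $P[y]=0$ no longer bounds the transcendence degree, and lower bounds on $\Delta$ in terms of the modulation amplitude, which would quantify the effect of noise.
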